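# Bias Can Help in Variance-Reduced Hamiltonian Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the effect of gradient bias on variance-reduced Hamiltonian Monte Carlo (HMC) for a sum of $N$ smooth potentials. At high precision, the known guarantees for the biased estimators SARAH and SARGE are worse than those for the unbiased SVRG and SAGA. We show that this gap is an artifact of the analysis. At fixed condition number, all four reach 2-Wasserstein accuracy $\varepsilon$ with $\tilde O(N+d^{1/2}\varepsilon^{-1}+N^{2/3}d^{1/3}\varepsilon^{-1/3})$ gradients, and the underlying error bound is sharp for each.

For the law of the whole run, bias is an advantage. In fixed dimension and with batch size $b$, the worst-case Kullback–Leibler divergence from a full-gradient run is smaller for SARAH and SARGE, by a factor of order $N/b$, than for *every* unbiased estimator of the same cost. The same analysis gives SARAH and SARGE the total variation complexity $\tilde O(N+\kappa d^{1/2}\varepsilon^{-1}+\kappa^{4/5}N^{3/5}d^{2/5}\varepsilon^{-2/5})$ at condition number $\kappa$. No regularity of the Hessian is assumed.

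## 1 Introduction

Bayesian inference from $N$ observations calls for samples from a density proportional to $e^{-f}$ on $\mathbb R^d$, where $f=\sum_{i=1}^N f_i$. A standard tool is the underdamped Langevin diffusion

$$dX_t=V_t\,dt,\qquad dV_t=-\nabla f(X_t)\,dt-\gamma V_t\,dt+\sqrt{2\gamma}\,dB_t, \tag{1}$$

whose invariant law is $\pi\propto\exp(-f(x)-|v|^2/2)$. Freezing the gradient over steps of length $h$ gives the sampler of [2, 3]. Following [1], we call it HMC.

A full gradient costs $N$ queries, so it is often replaced by a variance-reduced estimate. Zou, Xu and Gu [4] analyzed HMC with SVRG. Hu, Huang and Huang [1] treated all estimators with the mean-squared-error-bias (MSEB) property of [5]. These include SVRG [6] and SAGA [7], which are unbiased, and SARAH [8] and SARGE [5], which are biased but have much smaller mean squared error. At fixed condition number, the bounds of [1] charge $N^{2/3}d^{1/3}\varepsilon^{-2/3}$ for the first pair and $N^{1/2}d^{1/2}\varepsilon^{-1}$ for the second. That paper attributes the worse dependence on $\varepsilon$ to the bias.

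Later improvements concern unbiased noise. The rate $N^{2/3}d^{1/3}\varepsilon^{-2/3}$ is optimal for approximating (1) along a given Brownian path [9], but errors in distribution can be smaller. Das, Nagaraj and Raj [10] compared entire trajectories of stochastic and exact overdamped samplers, with a divergence quadratic in the noise variance. Paulin and Whalley [11] obtained Wasserstein errors linear in the variance for memoryless stochastic gradients; see [12] for a related result on midpoint methods. Lu, Ye and Zhou [13] found a bias term of order $N^2h^3d$ for SVRG and SAGA with a different integrator, for smooth test functions and bounded third derivatives. In total variation, the best finite-sum bound we know is $\tilde O(N+\kappa\sqrt{Nd})$, due to Chen, Chewi, Daskalakis and Rakhlin [14] in combination with [15].

In this paper we ask whether a biased estimator can make HMC *more* accurate than any unbiased one. The answer depends on whether one looks at the last iterate or at the whole run. Table 1 collects the results. Our contributions are the following.

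1. We show that an MSEB estimator with variance parameter $\Theta$ and bias parameter $\rho$ affects the whole run through $\Theta^2/\rho$. When its memory is short, it affects the last iterate through $\Theta/\rho$.
2. The quantity $\Theta/\rho$ has the same order for all four estimators. This removes the penalty for bias and improves $\varepsilon^{-2/3}$ to $\varepsilon^{-1/3}$. We prove matching lower bounds on the error.
3. The quantity $\Theta^2/\rho$ is smaller for the biased estimators. An oracle lower bound shows that no unbiased estimator can match them in fixed dimension.

| Method | Reference | Metric | Gradient complexity |
|---|---|---|---|
| SVRG, SAGA | [1] | $W_2$ | $\tilde O(\kappa^2N+\kappa^2d^{1/2}/\varepsilon+\kappa^{4/3}N^{2/3}d^{1/3}/\varepsilon^{2/3})$ |
| SARAH, SARGE | [1] | $W_2$ | $\tilde O(N+\kappa^2N^{1/2}d^{1/2}/\varepsilon)$ |
| All four | Cor. 1 | $W_2$ | $\tilde O(\kappa N+\kappa^2+\kappa^{3/2}d^{1/2}/\varepsilon+\kappa N^{2/3}d^{1/3}/\varepsilon^{1/3})$ |
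| Proximal samplers | [14, 15] | TV | $\tilde O(N+\kappa N^{1/2}d^{1/2})$ |
| SARAH, SARGE | Cor. 2 | TV | $\tilde O(N+\kappa d^{1/2}/\varepsilon+\kappa^{4/5}N^{3/5}d^{2/5}/\varepsilon^{2/5})$ |
| SARAH, SARGE | Cor. 3 | Run | $O(N+K+N^{3/5}d^{2/5}/\varepsilon^{2/5})$ |
| SVRG, SAGA | Cor. 3 | Run | $O(N+K+N^{2/3}K^{1/6}d^{1/3}/\varepsilon^{1/3})$ |
| Any unbiased | Thm. 3 | Run | $\Omega(N^{2/3}K^{1/6}d^{1/6}/\varepsilon^{1/3})$ |

*Table 1.* "Run" means divergence at most $\varepsilon^2$ from $K$ full-gradient steps covering unit time, with $\kappa\le4$. The last row applies for small $\varepsilon$, when its expression lies between a large multiple of $N$ and $NK$.

## 2 Preliminary

We write $|\cdot|$ for the Euclidean norm and $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$. The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants.

**Assumption 1 (Smooth finite sum).** $f=\sum_{i=1}^Nf_i$, each $\nabla f_i$ is $1/N$-Lipschitz, and $e^{-f}$ is integrable.

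**Assumption 2 (Initialization).** The initial law satisfies $\mu_0\le e^\Lambda\pi$. We set $R^2=d+\Lambda$.

**Assumption 3 (Strong convexity).** $f$ is $1/\kappa$-strongly convex.

Assumptions 1 and 3 are those of [1], rescaled so that $L=1$. If $x^*$ is the minimizer, the *Gaussian start* $\mathcal N(x^*,I)\otimes\mathcal N(0,I)$ has $\Lambda=\frac d2\log\kappa$. We do not count the cost of locating $x^*$.

**Distances.** Let $\mu_K$ be the law of the last iterate $(x_K,v_K)$. Wasserstein accuracy $\varepsilon$ means $\kappa^{-1/2}W_2(\mu_K,\pi)\le\varepsilon$, the usual scale-invariant criterion. Let $P$ be the joint law of all iterates $(x_k,v_k)_{k\le K}$. We write $P^{\rm FG}$ for this law under full gradients, and $P^{\rm diff}$ for the law of (1) at the same times. All three start from $\mu_0$.

**MSEB property.** After reading $x_k$, an estimator makes fresh random draws and component-gradient queries, and returns $\tilde\nabla_k$. Let $\mathcal F_k$ be the entire history just before these draws. Put

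$$e_k=\tilde\nabla_k-\nabla f(x_k),\qquad e_{-1}=0,\qquad \delta_k=x_{k+1}-x_k.$$

For $q\in\{2,4\}$, we call the estimator $\mathrm{MSEB}_q$ with parameters $\Theta\ge0$ and $\rho\in(0,1]$ if, for every input sequence that does not anticipate the draws,

$$\mathbb E[e_k\mid\mathcal F_k]=(1-\rho)e_{k-1}, \tag{2}$$

$$\|e_k\|_q^2\le\Theta\max_{j<k}\|\delta_j\|_q^2 . \tag{3}$$

The estimator is *unbiased* if (2) holds with $\rho=1$. With an exact initial gradient, the MSEB property implies $\mathrm{MSEB}_2$, with $\rho=\rho_B$ and the $\Theta$ of [1, Lemma 10]. Proposition 1 verifies $\mathrm{MSEB}_4$ for the four standard estimators.

## 3 The Role of Bias in Variance-Reduced Hamiltonian Monte Carlo

We analyze the algorithm of [1] without modification. Write $t_k=kh$ and $T=Kh$.

> **Algorithm 1 (VR-HMC [1]).** Draw $(x_0,v_0)\sim\mu_0$. For $k=0,\dots,K-1$, compute $\tilde\nabla_k$. Obtain $(x_{k+1},v_{k+1})$ by solving exactly, from $(x_k,v_k)$ over $[t_k,t_{k+1}]$, the linear equation
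> $$dX_t=V_t\,dt,\qquad dV_t=-\tilde\nabla_k\,dt-\gamma V_t\,dt+\sqrt{2\gamma}\,dB_t .$$

Two quantities organize the results:

$$\tau=h/\rho,\qquad D=\Theta h^3R^2/\rho .$$

By (2), a gradient error persists for a time $\tau$. The mean squared error will be of order $\Theta h^2R^2$, and $D$ is the product of the two.

**Theorem 1 (Whole run).** Let Assumption 1 and (2) hold, and let $\gamma,h>0$.

(a) With $\sigma_q=\max_{k<K}\|e_k\|_q$,

$$\mathrm{KL}(P\,\|\,P^{\rm FG})\le\frac T{4\gamma}\min\Big\{\sigma_2^2,\ \frac{\tau\sigma_4^4}{2\gamma}\Big\}.$$

(b) Suppose also that Assumption 2 holds and that the estimator is $\mathrm{MSEB}_4$. For $\varepsilon\in(0,1)$ put $\bar R^2=4(R^2+\log(K/\varepsilon))$. Then

$$\mathrm{TV}(P,P^{\rm diff})\le\varepsilon+\Big[\frac T{4\gamma}\Big(h^2\bar R^2+\frac{\Theta^2h^5\bar R^4}{2\gamma\rho}\Big)\Big]^{1/2}.$$

**Remark 1.** No convexity is needed. The bounds apply to every statistic of the run, including time averages and hitting times. The first entry of the minimum is the usual Girsanov bound. The second extends the phenomenon found in [10] to errors with memory.

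**Theorem 2 (Last iterate).** Let Assumptions 1–3 hold, let $\gamma=2$, and let the estimator be $\mathrm{MSEB}_q$. Put $\Gamma=\min\{\kappa,\tau(1+\tau)\}$. If $\kappa h\le c$ and $\kappa\Gamma\Theta h^2\le c$, then $\sup_k\|e_k\|_q^2\le C\Theta h^2R^2$, and for every $K$,

$$\kappa^{-1/2}W_2(\mu_K,\pi)\le C\Big(e^{-T/(6\kappa)}\sqrt\Lambda+\sqrt\kappa\,hR+\sqrt{\Gamma/\tau}\;E_q\Big),$$

where $E_2=\sqrt D$ and $E_4=\min\{\sqrt D,D\}$.

**Remark 2.** Fix $\kappa$ and suppose $\tau\le1$, so that $\Gamma/\tau\le2$. The bias term in [1, Theorem 1] has order $\sqrt{D/\tau}$. Theorem 2 lowers it to $\sqrt D$ under the MSEB property alone, and to $D$ with fourth moments.

### 3.1 Convergence Properties for Specific Estimators

Let $b\le N/2$ and $p=N/b$. At each step $k\geq1$, draw a batch $I_k$ of $b$ independent uniform indices. All estimators start from $\tilde\nabla_0=\nabla f(x_0)$.

**SVRG** ($\rho=1$) keeps a snapshot $\tilde x$, initially $x_0$. It first moves $\tilde x$ to $x_k$ with probability $1/p$, and then returns

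$$\tilde\nabla_k=\frac Nb\sum_{i\in I_k}\big(\nabla f_i(x_k)-\nabla f_i(\tilde x)\big)+\nabla f(\tilde x).$$

**SARAH** ($\rho=1/p$) resets to $\nabla f(x_k)$ with probability $1/p$. Otherwise it returns

$$\tilde\nabla_k=\frac Nb\sum_{i\in I_k}\big(\nabla f_i(x_k)-\nabla f_i(x_{k-1})\big)+\tilde\nabla_{k-1}.$$

**SAGA** ($\rho=1$) and **SARGE** ($\rho=1/p$) share one formula. Let $u_k^i=\nabla f_i(x_k)-(1-\rho)\nabla f_i(x_{k-1})$, with $x_{-1}=x_0$, and initialize a table by $\psi^i=u_0^i$. Return

$$\tilde\nabla_k=\frac Nb\sum_{i\in I_k}(u_k^i-\psi^i)+\sum_{i=1}^N\psi^i+(1-\rho)\tilde\nabla_{k-1},$$

and then set $\psi^i=u_k^i$ for $i\in I_k$.

Each method uses $O(N+Kb)$ queries in expectation.

**Proposition 1.** Each of the four estimators is $\mathrm{MSEB}_4$ with $\Theta=C\rho N^2/b^3$.

Thus $\Theta/\rho$ has the same order for all four, while $\Theta^2/\rho$ is proportional to $\rho$. In the following corollaries, Assumptions 1 and 3 hold and we use the Gaussian start.

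**Corollary 1 (All four estimators).** With $b=1$ and $\gamma=2$, Wasserstein accuracy $\varepsilon\in(0,1)$ is reached with gradient complexity

$$\tilde O\big(\kappa N+\kappa^2+\kappa^{3/2}d^{1/2}\varepsilon^{-1}+\kappa N^{2/3}d^{1/3}\varepsilon^{-1/3}\big).$$

**Corollary 2 (SARAH and SARGE).** With $b=1$ and $\gamma=\kappa^{-1/2}$, the bound $\mathrm{TV}(\mu_K,\pi)\le\varepsilon$ is reached with gradient complexity

$$\tilde O\big(N+\kappa d^{1/2}\varepsilon^{-1}+\kappa^{4/5}N^{3/5}d^{2/5}\varepsilon^{-2/5}\big).$$

**Remark 3.** We have $\kappa^{4/5}N^{3/5}d^{2/5}=N^{1/5}(\kappa\sqrt{Nd})^{4/5}$. At constant accuracy, Corollary 2 therefore improves on $N+\kappa\sqrt{Nd}$ whenever $1\ll N\ll\kappa^2d$. For larger $N$, both bounds are $\tilde O(N)$. The bound of [14, 15] remains better for very small $\varepsilon$, and full-gradient methods such as [16] can be better for small $N$.

**Corollary 3 (Whole run at a fixed budget).** Let $\kappa\le4$, $\gamma=2$ and $h=1/K$. If $K\ge C$ and $Q=Kb\ge CN$, then

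$$\mathrm{KL}(P\,\|\,P^{\rm FG})\le\begin{cases}Cd^2KN^4/Q^6&\text{for SVRG and SAGA},\\ Cd^2N^3/Q^5&\text{for SARAH and SARGE}.\end{cases}$$

### 3.2 A Lower Bound for All Unbiased Estimators

We now allow any estimator that accesses $f$ through queries $(i,x)\mapsto\nabla f_i(x)$. It may query arbitrary points adaptively and use unlimited memory and computation. It need not satisfy (3). Let $\mathcal C$ be the class of finite sums with convex components that satisfy Assumptions 1 and 3 with $\kappa=4$ and $x^*=0$.

**Theorem 3.** Let $\gamma=2$, $h=1/K$, $\mu_0=\mathcal N(0,I_{2d})$ and $N\le Q\le cNK$. Suppose that, on every member of $\mathcal C$, an estimator is unbiased and makes at most $Q$ expected queries during Algorithm 1. Then on some member of $\mathcal C$,

$$\mathrm{KL}(P\,\|\,P^{\rm FG})\ge c\min\{1,\ dKN^4/Q^6\}.$$

**Remark 4.** Fix $d$ and consider divergences below a constant. Then SVRG and SAGA are optimal among unbiased estimators, and SARAH and SARGE improve on this optimum by the factor $KN/Q=N/b$. For example, take $d=1$, $K=N$ and target divergence $N^{-2}$, which is the order of the squared discretization term in Theorem 1(b). SARAH needs $O(N)$ queries, whereas every unbiased estimator needs $\Omega(N^{7/6})$.

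## 4 Sharp Rates on a Synthetic Example

In place of numerical experiments, we determine both errors up to constants on a quadratic example. Let $N$ be even, let $s_i=\pm1$ with $\sum_is_i=0$, and take

$$f_i(x)=\frac{1+s_i}{4N}|x|^2,\qquad f(x)=\frac{|x|^2}4 .$$

**Theorem 4.** On this example, let $\gamma=2$, $\mu_0=\pi$, $d\ge C$ and $2\le N/b\le c/h$. Put $D=N^2h^3d/b^3$. For each of the four estimators,

$$\mathrm{KL}(P\,\|\,P^{\rm FG})\asymp\rho K\min\{D,D^2\}\qquad\text{whenever }T\ge3,$$

$$W_2(\mu_K,\pi)\asymp h\sqrt d+\min\{\sqrt D,D\}\qquad\text{for all sufficiently large }K.$$

The second statement also holds for the position marginals.

The four estimators therefore give equally accurate last iterates, while the divergence of the run is smaller by the factor $N/b$ for the biased pair. This comparison holds in all large dimensions.

## 5 Conclusion

When the memory time of the estimator is at most one, bias does not increase the order of the Wasserstein error of variance-reduced HMC. For reproducing a full-gradient run, bias gives a polynomial gain that unbiased estimators cannot achieve in fixed dimension.

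Two gaps remain. We do not know whether the factor $\sqrt{\Gamma/\tau}$ in Theorem 2 is sharp for $\tau>1$. Also, Theorem 3 and the unbiased upper bound in Corollary 3 differ by a factor $d$. All our lower bounds concern Algorithm 1 rather than arbitrary samplers.

## Appendix A. Proof of Main Theory

For $t\in[t_k,t_{k+1})$ write $e(t)=e_k$. Let $Z=(X,V)$, let $\mathcal G_t=\sigma(Z_s:s\le t)$, and define

$$\hat e(t)=\mathbb E[e(t)\mid\mathcal G_t],\qquad a(t,s)=(1-\rho)^{\lfloor t/h\rfloor-\lfloor s/h\rfloor}\quad(s\le t),$$

with $0^0=1$. The proofs replace $e$ by the filtered error $\hat e$, which has the same memory but is much smaller. The innovation process and the covariance formula below are classical [17]. The latter also underlies stochastic localization, which [11] applies to memoryless noise.

**Lemma 1.** Suppose (2) holds. The process

$$\hat B_t=B_t-(2\gamma)^{-1/2}\int_0^t(e-\hat e)\,ds$$

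is a $(\mathcal G_t)$-Brownian motion, and $Z$ satisfies its equation with $(e,B)$ replaced by $(\hat e,\hat B)$. Moreover, for $s\le t<T$,

$$\mathbb E[\hat e(t)\mid\mathcal G_s]=a(t,s)\hat e(s),\qquad\mathbb E|\hat e(t)|^2\le\min\Big\{\sigma_2^2,\frac{\tau\sigma_4^4}{2\gamma}\Big\}. \tag{4}$$

*Proof.* The equation for $V$ shows that $\hat B$ is $(\mathcal G_t)$-adapted. By the tower property it is a martingale, and its quadratic covariation is $tI$. Lévy's theorem gives the first claim. The identity in (4) follows from (2) and the tower property. The bound $\sigma_2^2$ is Jensen's inequality.

Fix $k$, and let $\nu$ be the law of $e_k$ given $\mathcal G_{t_k}$. During step $k$, observing $Z$ is equivalent to observing

$$Y_s=se_k/\sqrt{2\gamma}-(B_{t_k+s}-B_{t_k}).$$

By Bayes' formula, $\mathbb E[e_k\mid\mathcal G_{t_k+s}]=m(s,Y_s)$. Here $m(s,y)$ is the mean of the probability measure proportional to

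$$\exp\big(\langle e,y\rangle/\sqrt{2\gamma}-s|e|^2/(4\gamma)\big)\,\nu(de).$$

For $s>0$ the function $m$ is smooth, and $\nabla_ym$ is the covariance of this measure divided by $\sqrt{2\gamma}$. By Itô's formula, the quadratic variation of the martingale $m(s,Y_s)$ grows at rate

$$\frac1{2\gamma}\big\|\operatorname{Cov}(e_k\mid\mathcal G_{t_k+s})\big\|_F^2\le\frac1{2\gamma}\mathbb E\big[|e_k|^4\mid\mathcal G_{t_k+s}\big].$$

By (2), this martingale starts at $(1-\rho)\mathbb E[e_{k-1}\mid\mathcal G_{t_k}]$. Its second moment $A_k$ at the end of the step therefore satisfies

$$A_k\le(1-\rho)^2A_{k-1}+h\sigma_4^4/(2\gamma),\qquad A_{-1}=0 .$$

Hence $\mathbb E|\hat e(t)|^2\le A_k\le\tau\sigma_4^4/(2\gamma)$ throughout step $k$. ∎

*Proof of Theorem 1.* We prove the bounds for the laws of the continuous paths, which implies them for the iterates. We use Föllmer's inequality [18, Proposition 1]: if $W$ is a Brownian motion in some filtration and $u$ is adapted, then the law of $W+\int u\,dt$ has divergence at most $\frac12\mathbb E\int|u|^2dt$ from Wiener measure. We apply it conditionally on $Z_0$.

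(a) By Lemma 1, $Z$ is the full-gradient chain driven by $\hat B-(2\gamma)^{-1/2}\int\hat e\,dt$. Data processing gives $\mathrm{KL}(P\|P^{\rm FG})\le\frac1{4\gamma}\int_0^T\mathbb E|\hat e|^2dt$. Now apply (4).

(b) Let $S$ be the first time $t$, lying in some $[t_k,t_{k+1}]$, at which $|X_t-X_{t_k}|\ge h\bar R$. Define an auxiliary process as follows. Feed the estimator the stopped sequence $X_{t_k\wedge S}$, and call its errors $\bar e_k$. During step $k$, replace $\tilde\nabla_k$ by $F_t+\bar e_k$, where $F_t=\nabla f(X_{t_k})$ before $S$ and $F_t=\nabla f(X_t)$ afterwards.

This process agrees with Algorithm 1 up to time $S$. It satisfies $|F_t-\nabla f(X_t)|\le h\bar R$, and (3) gives $\|\bar e_k\|_4^2\le\Theta h^2\bar R^2$. Since $F_t$ is determined by the observed path, the proof of Lemma 1 applies unchanged. The law $\bar P$ of the auxiliary process thus satisfies

$$\mathrm{KL}(\bar P\,\|\,P^{\rm diff})\le\frac T{2\gamma}\Big(h^2\bar R^2+\frac{\tau\Theta^2h^4\bar R^4}{2\gamma}\Big).$$

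The measures $P$ and $\bar P$ agree on $\{S>T\}$, so

$$\mathrm{TV}(P,P^{\rm diff})\le\mathrm{TV}(\bar P,P^{\rm diff})+P^{\rm diff}(S\le T).$$

Under (1), the law of $Z_t$ is at most $e^\Lambda\pi$. Therefore

$$\mathbb E\exp(|V_t|^2/4)\le e^\Lambda2^{d/2}. \tag{5}$$

By Jensen's inequality, the same bound holds with $|V_t|$ replaced by its average over a step. A union bound gives $P^{\rm diff}(S\le T)\le Ke^\Lambda2^{d/2}e^{-\bar R^2/4}\le\varepsilon$. Pinsker's inequality completes the proof. ∎

*Proof of Theorem 2.* During step $k$ we have $\tilde\nabla_k=\nabla f(X_t)+r_t+e(t)$, where $r_t=\nabla f(x_k)-\nabla f(X_t)$. Let $M=\sup_{t\le T}\|V_t\|_q$, which is finite by induction on the steps. Then $\|r_t\|_q\le hM$ and $\|e(t)\|_q\le\sqrt\Theta\,hM$.

Let $Z'$ solve (1) with the same initial value and the same $B$. Lemma 2 below, with $u=e$ and the full filtration, gives

$$\|Z_t-Z_t'\|_q\le C\big(\kappa h+\sqrt{\kappa\Gamma\Theta}\,h\big)M. \tag{6}$$

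By (5), $\|V_t'\|_q\le CR$. The step size conditions now give $M\le CR+M/2$. Hence $M\le CR$, which proves the bound on $e_k$.

Next let $Z''$ solve (1) with the same initial value, driven by $\hat B$. By (4), Lemma 2 applies with $u=\hat e$, the filtration $(\mathcal G_t)$ and exponent $2$. Also $\tau\,\mathbb E|\hat e(t)|^2\le CE_q^2$. Thus

$$\|Z_T-Z_T''\|_2\le C\big(\kappa hR+\sqrt{\kappa\Gamma/\tau}\,E_q\big).$$

Finally, inequality (7) below with $r=u=0$ gives

$$W_2(\operatorname{Law}Z_T'',\pi)\le Ce^{-T/(6\kappa)}W_2(\mu_0,\pi),$$

and Talagrand's inequality gives $W_2(\mu_0,\pi)\le\sqrt{2\kappa\Lambda}$. ∎

## Appendix B. Technical Lemmas

**Lemma 2.** Let Assumptions 1 and 3 hold and let $\gamma=2$. Let $Z'$ solve (1). Let $Z$ solve (1) with $\nabla f(X_t)$ replaced by $\nabla f(X_t)+r_t+u_t$, with the same initial value and Brownian motion. Suppose all processes are adapted to a filtration $(\mathcal A_t)$ in which $\mathbb E[u_t\mid\mathcal A_s]=a(t,s)u_s$. Then for $q\in\{2,4\}$,

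$$\|Z_t-Z_t'\|_q\le C\Big(\kappa\sup_{s<t}\|r_s\|_q+\sqrt{\kappa\Gamma}\,\sup_{s<t}\|u_s\|_q\Big).$$

*Proof.* We may assume the right side is finite. Grönwall's and Hölder's inequalities then justify all expectations below. Put

$$x=X-X',\qquad v=V-V',\qquad y=x+v,\qquad g=\nabla f(X)-\nabla f(X').$$

Then $\dot x=v$ and $\dot y=-v-g-r-u$. As in [2], let $\mathcal E=|x|^2+|y|^2$, and let $\mathcal S=|v|^2+\langle x,g\rangle$. Direct differentiation gives

$$\dot{\mathcal E}=-2\mathcal S-2\langle v,g\rangle-2\langle y,r+u\rangle .$$

Cocoercivity gives $|g|^2\le\langle x,g\rangle$, and strong convexity gives $|x|^2\le\kappa\langle x,g\rangle$. Therefore

$$\dot{\mathcal E}\le-\mathcal S-2\langle y,r+u\rangle,\qquad\mathcal E\le3\kappa\mathcal S. \tag{7}$$

If $\Gamma=\kappa$, absorb $u$ into $r$, so that $u=0$ below. Otherwise $\tau\le\kappa$, and with $\lambda=1/(12\kappa)$ we have

$$\int_s^\infty e^{\lambda(t-s)}a(t,s)\,dt\le\frac h{e^{-\lambda h}-1+\rho}\le2\tau. \tag{8}$$

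Let $n=q/2$ and $\Phi=\mathcal E^{n-1}y$. Then $\Phi_0=0$ and $|\dot\Phi|\le C\mathcal E^{n-1}(\sqrt{\mathcal S}+|r|+|u|)$. Since $\dot\Phi$ is adapted,

$$\mathbb E\langle\Phi_t,u_t\rangle=\int_0^ta(t,s)\,\mathbb E\langle\dot\Phi_s,u_s\rangle\,ds. \tag{9}$$

Integrate the derivative of $e^{\lambda t}\mathcal E^n$ using (7). Bound the term containing $u$ by (9), Fubini's theorem and (8). This yields

$$e^{\lambda t}\,\mathbb E\mathcal E_t^n\le n\int_0^te^{\lambda s}\,\mathbb E\,\mathcal E^{n-1}\Big[\lambda\mathcal E-\mathcal S+2\sqrt{\mathcal E}|r|+C\tau|u|\big(\sqrt{\mathcal S}+|r|+|u|\big)\Big]ds .$$

Young's inequality gives $C\tau|u|\sqrt{\mathcal S}\le\mathcal S/4+C'\tau^2|u|^2$ and $2\sqrt{\mathcal E}|r|\le\lambda\mathcal E+|r|^2/\lambda$. Also $3\mathcal S/4\ge3\lambda\mathcal E$. So the bracket is at most $J-\lambda\mathcal E$, where $J=C(\kappa|r|^2+\Gamma|u|^2)$.

Since $\mathcal E^{n-1}(J-\lambda\mathcal E)\le J^n/\lambda^{n-1}$, we conclude that $\mathbb E\mathcal E_t^n\le n\lambda^{-n}\sup_{s<t}\mathbb EJ_s^n$. This is the claim. ∎

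The next two facts are standard.

**Lemma 3.** If $\mathbb E[\chi\mid A]=0$, then $\|A+\chi\|_4^2\le\|A\|_4^2+3\|\chi\|_4^2$.

*Proof.* Assume $\|A\|_4>0$ and let $F(t)=\mathbb E|A+t\chi|^4$. Then $F'(0)=0$ and $F''\le12\sqrt F\,\|\chi\|_4^2$. Hence $(\sqrt F)''\le6\|\chi\|_4^2$. Integrate twice. ∎

**Lemma 4.** If $Y\in\mathbb R^n$ has $\mathbb E|Y|^2\ge n(1+s)$ with $s\ge0$, then

$$\mathrm{KL}(\operatorname{Law}Y\,\|\,\mathcal N(0,I_n))\ge\tfrac n8\min\{s,s^2\}.$$

*Proof.* The centered isotropic Gaussian maximizes entropy for a given second moment. The divergence is thus at least $\frac n2(s-\log(1+s))$, and $s-\log(1+s)\ge\frac14\min\{s,s^2\}$. ∎

## Appendix C. Proof of Proposition 1 and Corollaries 1–3

*Proof of Proposition 1.* Let $\chi_k=\frac1b\sum_{i\in I_k}Y_i-\frac1N\sum_{i=1}^NY_i$, where

$$\frac{Y_i}N=\begin{cases}\nabla f_i(x_k)-\nabla f_i(\tilde x)&\text{for SVRG},\\ \nabla f_i(x_k)-\nabla f_i(x_{k-1})&\text{for SARAH},\\ u_k^i-\psi^i&\text{for SAGA and SARGE}.\end{cases}$$

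For SARAH, $e_k=\mathbf 1_{\{\text{no reset}\}}(e_{k-1}+\chi_k)$. For the others, $e_k=(1-\rho)e_{k-1}+\chi_k$. This proves (2).

Let $\bar\delta=\max_{j<k}\|\delta_j\|_4$. We claim that

$$\|Y_i\|_4\le C\rho p\,\bar\delta. \tag{10}$$

For SARAH this is immediate. For SVRG,

$$x_k-\tilde x=\sum_{l<k}\delta_l\,\mathbf 1_{\{\text{no snapshot move at steps }l+1,\dots,k\}}.$$

Each indicator is independent of the corresponding $\delta_l$. So $\|x_k-\tilde x\|_4\le\bar\delta\sum_{n\ge1}(1-1/p)^{n/4}\le4p\bar\delta$.

For SAGA and SARGE, let $j<k$ be the last step at which $\psi^i$ was set. With $\delta_{-1}=0$,

$$|Y_i|\le\rho|x_k-x_j|+|\delta_{k-1}|+|\delta_{j-1}|.$$

An index enters a batch with probability $\alpha=1-(1-1/N)^b\in[\frac1{2p},\frac1p]$. The preceding argument therefore gives $\|x_k-x_j\|_4\le Cp\bar\delta$. The event $\{j=l\}$ is independent of $\delta_{l-1}$, so $\|\delta_{j-1}\|_4\le\bar\delta$. Since $\rho p\ge1$, (10) follows.

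Lemma 3, applied across the batch, gives $\|\chi_k\|_4^2\le C\rho^2p^2\bar\delta^2/b$. One more application gives, in all four cases,

$$\|e_k\|_4^2\le(1-\rho/2)\|e_{k-1}\|_4^2+C\rho^2p^2\bar\delta^2/b .$$

Summing proves (3) with $\Theta=C\rho p^2/b$. ∎

*Proof of Corollary 1.* Take

$$h=c\min\big\{N^{-1},\ \kappa^{-1},\ \varepsilon/(\sqrt\kappa R),\ (\varepsilon/(N^2R^2))^{1/3}\big\}.$$

Then $\tau\le1$, the quantity $\kappa\Gamma\Theta h^2\le C\kappa N^2h^3$ is small, and $D\le CN^2h^3R^2$. Theorem 2 gives accuracy $\varepsilon$ after $K=\tilde O(\kappa/h)$ steps. ∎

*Proof of Corollary 2.* We use the following case of [19, Theorem 2.3]. Suppose $f\in C^\infty$ is $1/\kappa$-strongly convex, each of its derivatives of order at least two is bounded, and $\gamma=\kappa^{-1/2}$. Then the diffusion (1) satisfies

$$\mathrm{KL}(\operatorname{Law}Z_t\,\|\,\pi)\le\tfrac{13}{11}e^{-t/(26\sqrt\kappa)}\,\mathrm{KL}(\mu_0\,\|\,\pi).$$

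Gaussian mollifications of our $f$ meet these hypotheses, and they converge to $f$ uniformly together with their gradients. By lower semicontinuity of the divergence, the bound holds for $f$ itself.

So the diffusion is within $\varepsilon$ of $\pi$ in total variation at a time $T=\tilde O(\sqrt\kappa)$. Theorem 1(b) gives $\mathrm{TV}(P,P^{\rm diff})\le2\varepsilon$ with

$$1/h=\tilde O\big(\sqrt{\kappa d}/\varepsilon+\kappa^{3/10}N^{3/5}d^{2/5}\varepsilon^{-2/5}\big).$$

Multiply by $T$ and rescale $\varepsilon$. ∎

*Proof of Corollary 3.* We have $\Theta h^2\le CN^2/Q^2$, so Theorem 2 applies and gives $\sigma_4^2\le C\Theta h^2d$. Theorem 1(a) bounds the divergence by $C\Theta^2h^5d^2/\rho\le C\rho d^2KN^4/Q^6$. For the biased estimators, $\rho=Q/(KN)$. ∎

## Appendix D. Proof of Theorems 3 and 4

Both proofs use the following function of the iterates, for $\gamma=2$:

$$\xi_k=\frac{v_{k+1}-v_k+2\delta_k+h\nabla f(x_k)}{2\sqrt h}=\frac{B_{t_{k+1}}-B_{t_k}}{\sqrt h}-\frac{\sqrt h}2e_k. \tag{11}$$

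Under $P^{\rm FG}$ the $\xi_k$ are independent standard Gaussians. Under $P$ we have $\mathbb E|\xi_k|^2=d+\frac h4\mathbb E|e_k|^2$.

*Proof of Theorem 3.* Let $\ell=c_0N/Q$, with $c_0\le1/4$ chosen below. The range of $Q$ ensures $92h\le\ell\le1/4$. For signs $\theta=(\theta_{i,j,m})$, with $i\le N$, $j\le d$ and $m\in\mathbb Z$, define

$$\partial_jf_i(x)=\frac1{4N}\Big(2x^j+\theta_{i,j,\lfloor x^j/\ell\rfloor}\operatorname{dist}(x^j,\ell\mathbb Z)\Big).$$

This is a continuous function of the coordinate $x^j$, with slopes $\frac1{4N}$ and $\frac3{4N}$. Every such instance lies in $\mathcal C$.

Choose the signs independently and uniformly, and fix $j$. Call the intervals $[m\ell,(m+1)\ell)$ *cells*. A query $(i,x)$ reveals at most one sign for coordinate $j$, and the unrevealed signs remain independent and uniform given all observations. Let $n_k$ count the signs of the cell containing $x_k^j$ that are still unrevealed after step $k$. Put $w_k=\operatorname{dist}(x_k^j,\ell\mathbb Z)/(4N)$.

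*Step 1: unbiasedness forces variance.* This step adapts the Godambe–Joshi argument from survey sampling [20]. Let $U_k$ be the sum of those $n_k$ signs. Let $M_k$ be the sum of the signs of the same cell that are first revealed during step $k$.

The error $e_k^j$ equals an observed quantity minus $w_kU_k$. Hence $\mathbb E[e_k^jU_k]=-\mathbb E[w_kn_k]$. The sum $U_k+M_k$ is determined by $\theta$ and the history before step $k$. Unbiasedness for each $\theta$ therefore gives $\mathbb E[e_k^j(U_k+M_k)]=0$. Thus

$$\mathbb E[e_k^jM_k]=\mathbb E[w_kn_k].$$

Successively revealed signs are martingale differences, so $\sum_k\mathbb EM_k^2\le Q$. By Cauchy–Schwarz,

$$\sum_{k<K}\mathbb E(e_k^j)^2\ge\frac1Q\Big(\sum_{k<K}\mathbb E[w_kn_k]\Big)^2. \tag{12}$$

We assumed here that the left side is finite. Otherwise (12) is trivial.

*Step 2: the run visits poorly explored cells.* Let $K'=\lfloor K/10\rfloor$, and let $A$ be the event that $\delta_k^j\in[15h,46h]$ for all $k<K'$. For the full-gradient chain, $A$ occurs whenever

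$$|x_0^j|\le1,\qquad v_0^j\in[30,31],\qquad\sup_{t\le1/10}|B_t^j|\le1 .$$

Indeed, while $|V^j|\le60$ and $t\le1/10$, we have $|X^j|\le7$ and $|V_t^j-v_0^j|\le(7+120)/10+2<15$. So $P^{\rm FG}(A)\ge c_1$ for an absolute constant $c_1>0$.

We may assume that the divergence is at most $c_1^2/2$ for every $\theta$, since otherwise the theorem holds. Pinsker's inequality then gives $P(A)\ge c_1/2$.

On $A$, the points $x_0^j,\dots,x_{K'}^j$ cross an interval of length at least $1$, and hence at least $1/(2\ell)$ whole cells. The middle half of each such cell contains at least $\lfloor\ell/(92h)\rfloor\ge\ell/(184h)$ of the points. So at least $K/368$ points have $w_k\ge\ell/(16N)$. Also, no cell contains more than $\ell/h$ of the points.

Call a cell *explored* if more than half of its signs are revealed during the run. The expected number of explored cells is at most $2Q/N$. On $A$, they account for at most $2Q\ell/(Nh)=2c_0K$ of the points in expectation. All other points have $n_k\ge N/2$. Choosing $c_0=c_1/3000$, we obtain $\sum_k\mathbb E[w_kn_k]\ge cK\ell$.

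*Step 3: conclusion.* Insert this in (12) and sum over $j$. For some fixed $\theta$,

$$\frac1{Kd}\sum_{k<K}\mathbb E|\xi_k|^2-1\ge\frac{c\,hK\ell^2}Q\ge\frac{c'N^2}{Q^3}.$$

Since $N^2/Q^3\le1$, Lemma 4 with $n=Kd$ and data processing complete the proof. ∎

*Proof of Theorem 4.* The upper bounds follow from Theorems 1(a) and 2, because $\Lambda=0$, $\tau\le ph\le1$ and $T=\rho K\tau$.

For the lower bounds, let $Z^0$ be the full-gradient chain and $Z^*$ the stationary diffusion, both with the same $Z_0$ and $B$ as $Z$. Put $\mathcal B=\sigma(Z_0,B)$ and $\Delta=Z-Z^0$. By (6),

$$\|Z_t^0-Z_t^*\|_4\le Ch\sqrt d,\qquad\|\Delta_t\|_4\le C(h\sqrt d+\sqrt D). \tag{13}$$

The coordinates of $Z^0$ are independent, identically distributed centered Gaussian processes. By (13), their covariances are within $O(h)$ of those of $Z^*$. Per coordinate, for $s\ge0$,

$$\operatorname{Cov}(X^0_{t+s},V^0_t)=g(s)+O(h),\qquad\operatorname{Cov}(V^0_{t+s},V^0_t)=g'(s)+O(h), \tag{14}$$

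where $g(s)=\sqrt2e^{-s}\sinh(s/\sqrt2)$.

The estimator's draws are independent of $\mathcal B$. Hence the variables $\eta_j=e_j-(1-\rho)e_{j-1}$ satisfy $\mathbb E[\eta_j\mid\mathcal F_j\vee\mathcal B]=0$. As the dynamics is linear, $\mathbb E[\Delta\mid\mathcal B]=0$.

*Step 1: the noise has a large component along the motion.* Fix $j\ge p$. Suppose $w$ is a bounded $\mathcal B$-measurable vector such that, for some $\beta\asymp1$,

$$\mathbb E\langle w,\delta^0_{j-n}\rangle=h\sqrt d\,\big(\beta+O(h(p+n))\big),\qquad1\le n\le j. \tag{15}$$

We claim that every bounded $\mathcal F_j\vee\mathcal B$-measurable $w'$ with $\|w'-w\|_2\le Cph$ satisfies

$$\mathbb E\langle w',\eta_j\rangle^2\ge c\rho^2D/h. \tag{16}$$

Let $\zeta_j=b^{-1/2}\sum_{i\in I_j}s_i$ and $m_j=\mathbb E[\zeta_j\eta_j\mid\mathcal F_j\vee\mathcal B]$. Since $\mathbb E\zeta_j^2=1$, the left side of (16) is at least $(\mathbb E\langle w',m_j\rangle)^2$.

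Averaging $\zeta_j\chi_j$ over the batch gives $b^{-1/2}N^{-1}\sum_is_iY_i$. So (10) yields $\|m_j\|_2\le C\rho ph\sqrt{d/b}$. In this example each $Y_i$ is a linear combination of the increments $\delta_l$, and the coefficient of $\delta_l$ depends only on draws after step $l$. Therefore

$$\mathbb E[m_j\mid\mathcal B]=\frac1{2\sqrt b}\sum_{n=1}^j\omega_n\delta^0_{j-n}.$$

The weights are $\omega_n=(1-1/p)^n$ for SVRG and $\omega_n=(1-1/p)\mathbf 1_{n=1}$ for SARAH. For SAGA and SARGE they are

$$\omega_n=\rho(1-\alpha)^{n-1}+(1-\rho)\big(\mathbf 1_{n=1}-\alpha(1-\alpha)^{n-2}\mathbf 1_{n\ge2}\big).$$

In all cases $\sum_{n\le j}\omega_n\ge c\rho p$ and $\sum_n(p+n)|\omega_n|\le C\rho p^2$. By (15),

$$\mathbb E\langle w',m_j\rangle\ge(c-Cph)\,\rho ph\sqrt{d/b}.$$

Since $ph$ is small and $D=p^2h^3d/b$, this proves (16).

*Step 2: the whole run.* Among the steps $k\ge p$, choose at least $c\rho K$ disjoint blocks of $n_0=\lceil1/\rho\rceil$ consecutive steps. For a block starting at $k$, put

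$$w'=v_k/|v_k|,\qquad w=v_k^0/|v_k^0|,\qquad Y=n_0^{-1/2}\sum_{j\in\text{block}}\langle w',\xi_j\rangle .$$

Under $P^{\rm FG}$, these statistics are independent standard normals.

Gaussian regression on $v_k^0$, together with (14) and $g'(0)=1$, gives (15) for every $j$ in the block. Moreover, $|w'-w|\le2|\Delta_{t_k}|/|v_k^0|$. For $d\ge5$, (13) then gives $\|w'-w\|_2\le C(h+\sqrt{D/d})\le Cph$. So (16) holds.

The sum of the $e_j$ over the block equals an $\mathcal F_k$-measurable vector plus $\sum_j\alpha_j\eta_j$, where

$$\alpha_j=\sum_{l\in\text{block},\,l\ge j}(1-\rho)^{l-j},\qquad\sum_j\alpha_j^2\ge cn_0^3 .$$

In particular, its conditional expectation given $\mathcal F_k\vee\mathcal B$ is $\mathcal F_k$-measurable. The cross term with the Brownian increments in (11) therefore vanishes, and

$$\mathbb EY^2\ge1+\frac h{4n_0}\cdot cn_0^3\cdot\frac{\rho^2D}h\ge1+cD .$$

Lemma 4, applied to the vector of block statistics, gives the lower bound on the divergence.

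*Step 3: the last iterate.* By linearity, $x_K-x_K^0=-\sum_{j<K}G_{K-j}e_j$ with scalar coefficients $G_n$. The function $g$ solves $g''+2g'+g/2=0$ with $g(0)=0$ and $g'(0)=1$. First-order convergence of the scheme thus gives $G_n=h(g(nh)+O(h))$ for $nh\le2$. It follows that

$$x_K-x_K^0=-\sum_{j<K}\tilde G_j\eta_j,\qquad\tilde G_j=\sum_{l=j}^{K-1}(1-\rho)^{l-j}G_{K-l},$$

and that $\tilde G_j\ge ch/\rho$ whenever $T-t_j\in[1,2]$.

Let $\phi(x)=\sqrt{d+|x|^2}$ and $w=\nabla\phi(x_K^0)$. We have $\mathbb E\operatorname{tr}\nabla^2\phi(x_K^0)\asymp\sqrt d$. Gaussian integration by parts and (14) give (15) for these values of $j$. By orthogonality and (16),

$$\mathbb E\langle w,x_K-x_K^0\rangle^2\ge\frac ch\cdot\frac{h^2}{\rho^2}\cdot\frac{\rho^2D}h=cD .$$

This linear term has conditional mean zero given $\mathcal B$. Since $\|\nabla^2\phi\|_{\rm op}\le d^{-1/2}$, Taylor's formula bounds the standard deviation from below:

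$$\operatorname{sd}\phi(x_K)\ge\big(\operatorname{Var}\phi(x_K^0)+cD\big)^{1/2}-\|\Delta_T\|_4^2/(2\sqrt d).$$

The function $\phi$ is 1-Lipschitz. So $\operatorname{Var}\phi(x_K^0)\le C$ by the Gaussian Poincaré inequality, and differences of $\operatorname{sd}\phi$ are bounded by $W_2$. Let $W$ be the 2-Wasserstein distance between the position marginals of $\mu_K$ and $\pi$. By (13),

$$W\ge c\min\{\sqrt D,D\}-Ch\sqrt d-CD/\sqrt d. \tag{17}$$

The last term is absorbed by the first, because both $1/d$ and $D/d$ are small.

It remains to prove $W\ge ch\sqrt d$ for large $K$. The linear recursion for $Z^0$ is stable for small $h$. Consider one coordinate in its limiting regime, and let $\langle\cdot\rangle$ denote expectation averaged over one step. The discretization error is

$$r_t=(x_k-X_t)/2=-(t-t_k)V_t/2+O_{L^2}(h^{3/2}).$$

By (14), $\langle rV\rangle=-h/4+O(h^{3/2})$ and $\langle rX\rangle=O(h^{3/2})$. Itô's formula for $X^2/4+V^2/2$ and for $XV+X^2$ gives

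$$2\langle V^2\rangle=2-\langle rV\rangle,\qquad\langle X^2\rangle/2=\langle V^2\rangle-\langle rX\rangle .$$

Hence $\langle X^2\rangle=2+h/4+O(h^{3/2})$. Since $\mathbb E[XV]=O(h)$, the value $\mathbb EX_t^2$ varies by only $O(h^2)$ within a step.

Finally, $\mathbb E[\Delta\mid\mathcal B]=0$ implies $\|x_K\|_2\ge\|x_K^0\|_2$. For large $K$ we obtain $W\ge\|x_K\|_2-\sqrt{2d}\ge ch\sqrt d$. Together with (17), this proves the lower bound. ∎
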